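\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ev}{\mathsf{v}}
\newcommand{\ts}{\widehat{\theta}^{\text{TS-DML}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{How many controls does efficiency need?\\ Two-scale calibration with unbalanced treatment assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The calibrated-undersampled double machine learning estimator of \citet{Ballinari2024} is efficient for the average treatment effect (ATE) if the treated share is fixed and the nuisance errors satisfy a product-rate condition. We add a calibration step that works at two resolutions, one set by the expected number $n$ of treated units and one by the sample size $N$. The new estimator keeps this guarantee, allows the treated share to vanish, and uses the surplus of controls to remain efficient when the product rate fails. Suppose the propensity score, the untreated outcome regression and the conditional treatment effect have H\"older smoothness $\alpha$, $\beta$ and $\kappa$ in dimension $d$, and the covariate distribution is arbitrary. We prove that an efficient estimator exists if and only if $\alpha+\kappa>d/2$ and $n=o(N^{2(\alpha+\beta)/d})$, and that ours is efficient on this entire region.
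\end{abstract}

\noindent\textbf{JEL classification:} C14, C21, C55

\section{Introduction}
Many evaluation studies combine a small treated group with a very large pool of controls. In such data the double machine learning (DML) estimator of the ATE \citep{Chernozhukov2018} suffers from erratic propensity score estimates. \citet{Ballinari2024} therefore fits the propensity score on an undersampled dataset and maps it back to the original scale. His theorem states that the resulting CU-DML estimator is asymptotically normal and attains the bound of \citet{Hahn1998}. It assumes a treated share bounded away from zero and nuisance errors whose product is $o(N^{-1/2})$. For doubly robust estimators with a vanishing treated share, \citet{Zhang2023} and \citet{Testa2025} prove efficiency under product-rate conditions at the effective sample size. These conditions involve the propensity score and the treated outcome regression, whose accuracy is limited by the number $n$ of treated units.

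Under smoothness, the product rate is not necessary. With a fixed treated share, efficient estimation is possible when the smoothness $\alpha$ of the propensity score and $\beta$ of the outcome regressions satisfy $\alpha+\beta>d/2$ \citep{Robins2008,Liu2017}. The parametric rate is lost when $\alpha+\beta<d/2$ \citep{Robins2009}. There are reasons to expect that additional controls lower this threshold. \citet{Kunzel2019} use a large control group to learn a conditional effect that is simpler than the outcome regressions. For the effect on the treated, \citet{Abadie2006} and \citet{Holzmann2024} observe that many controls reduce the bias of matching. To our knowledge, the number of controls required for efficient estimation of the ATE has not been determined.

In this paper we determine it. We extend CU-DML to an estimator that is efficient under a weaker condition than the product rate, whether or not the treated share vanishes (Theorem~\ref{thm:main}). If the conditional effect has smoothness $\kappa$ and the untreated outcome regression has smoothness $\beta$, the estimator is efficient as soon as
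\begin{equation}\label{eq:frontier}
\alpha+\kappa>d/2\qquad\text{and}\qquad n/N^{2(\alpha+\beta)/d}\longrightarrow0 .
\end{equation}
If either condition fails, no estimator is efficient (Theorem~\ref{thm:iff}). There is no logarithmic gap, and the boundary cases are included. For $N\asymp n$ the second condition is the known threshold $\alpha+\beta>d/2$. Our contribution is the unbalanced case, where $\alpha+\beta$ may be arbitrarily small. In that case, undersampling the control outcomes to a balanced sample provably destroys the rate $\sqrt n$ (Theorem~\ref{thm:lower}).

\section{Two-scale calibration estimator}
\subsection{Notation and causal identification}
We observe i.i.d.\ copies $Z_1,\dots,Z_N$ of $Z=(X,D,Y)$, with covariates $X\in[0,1]^d$, a binary treatment $D$ and an outcome $Y$.\footnote{The distribution of $X$ is unrestricted and need not have a density. Where no smoothness is assumed, covariates in $\mathbb{R}^d$ can be mapped injectively into the cube.} The law of $Z$ may change with $N$. The potential outcomes are $Y^0$ and $Y^1$, and the ATE is $\theta=\E[Y^1-Y^0]$. Let
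\[
\mu_t(X)=\E[Y|D=t,X],\qquad \Delta=\mu_1-\mu_0,\qquad p(X)=\E[D|X],\qquad \lambda=\E[D],\qquad n=N\lambda .
\]
\begin{assumption}[Identification]\label{as:id}
The covariates are unaffected by the treatment, $Y=Y^D$, $(Y^0,Y^1)\perp D\,|\,X$ and $0<p(X)<1$.
\end{assumption}
Then $\theta=\E[\Delta(X)]=\E[\tau(Z)]$. With $F(z)=1/\{z(1-z)\}$, the efficient score $\tau$ can be written as
\begin{equation}\label{eq:score}
\tau(Z)=\Delta(X)+F(p(X))\,\{D-p(X)\}\,\{Y-\mu_0(X)-D\Delta(X)\}.
\end{equation}
Its variance is the efficiency bound
\[
V_N=\Var[\Delta(X)]+\E\left[\frac{\sigma_1^2(X)}{p(X)}\right]+\E\left[\frac{\sigma_0^2(X)}{1-p(X)}\right],\qquad \sigma_t^2(X)=\Var[Y|D=t,X].
\]

\subsection{Calibrated-undersampled DML estimator}\label{sec:cu}
Let $\gamma=\lambda/(1-\lambda)$. If each control is kept with probability $\gamma$, the propensity score becomes $p_S=p/\{p+\gamma(1-p)\}$ \citep{Pozzolo2015}. We take as given a constant $\eta\in(0,1/2)$ with $\eta\le p_S\le1-\eta$.

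Split the sample at random into a fixed number $K\ge2$ of folds $\mathcal I_1,\dots,\mathcal I_K$, with sizes as equal as possible. For each $k$, use the observations outside $\mathcal I_k$ to compute the treated share $\widehat\lambda$, the odds $\widehat\gamma=\widehat\lambda/(1-\widehat\lambda)$, and machine learning fits $\check\mu_0$, $\check\mu_1$ and $\check\Delta=\check\mu_1-\check\mu_0$. Undersample the same observations, fit $\check p_S$ with values in $[\eta,1-\eta]$, and set
\begin{equation}\label{eq:pilot}
\check p=\Pi\left(\frac{\widehat\gamma\check p_S}{\widehat\gamma\check p_S+1-\check p_S}\right),
\end{equation}
where $\Pi$ clips to the interval $\mathcal J=[\eta\widehat\lambda/2,\ \min\{4\widehat\lambda/\eta,1-\eta\}]$. CU-DML inserts these fits into \eqref{eq:score} on $\mathcal I_k$ and averages over the sample.\footnote{\citet{Ballinari2024} does not clip and computes $\widehat\gamma$ from the full sample. If $\widehat\lambda\in\{0,1\}$, our estimator may be defined arbitrarily.} We call $\check p$, $\check\mu_0$ and $\check\Delta$ the pilots.

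\subsection{Two-scale calibration estimator}
The propensity score enters \eqref{eq:score} twice, and our main idea is to estimate it separately in each place. The weight $F(p)$ is nonlinear in $p$, so we estimate it on coarse neighborhoods that contain many treated units. The residual $D-p$ is linear in $p$, so we can use fine neighborhoods of a few observations, which typically contain no treated unit when $\lambda$ is small. The fine estimate has a large relative variance, which averages out, and a very small bias. Only this small bias multiplies the bias of the estimate of $\mu_0$.

The neighborhoods are built as follows. Fix a fold $\mathcal I_k$. Let $\phi(x)\in\mathbb{R}^q$ list all monomials of total degree at most $d/2$, followed by $\check p(x)$, $\check\mu_0(x)$ and $\check\Delta(x)$. A \emph{spanner} of a nonempty set of units is a subset whose vectors $\phi(X_j)$ form a basis of the span of all vectors in the set, with maximal volume among such bases. Ties are broken by index. By Cramer's rule, every vector in the set is a combination of the spanner with coefficients in $[-1,1]$. This is the barycentric spanner of \citet{Awerbuch2008}.

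To build the \emph{tree of size $m$} on a set of units, visit the dyadic cubes of side $2^{-\ell}$ for $\ell=0,1,\dots$ in turn. In each cube, take a spanner of the units that lie in the cube and are still unassigned, and assign it to the cube. Do this $m$ times, or until no such unit is left. Every unit is eventually assigned, and we call its $\ell$ its depth.

If unit $i$ has depth $\ell\ge r$, its $r$th \emph{ancestor} is the cube of side $2^{r-\ell}$ that contains $X_i$. This cube received $m$ spanners while $i$ was unassigned. Express $\phi(X_i)$ in each of them and average the $m$ coefficient vectors. The result is row $i$ of the $r$th \emph{smoothing matrix} of the tree. For $\ell<r$ the row is zero.

The two-scale DML (TS-DML) estimator has three tuning parameters: a constant $\xi\in(0,1/3)$, a fixed integer $J>1/\xi$, and nonrandom integers $M=M_N$ with $1\le M\le n^\xi$. Functions are identified with their vectors of values on $\mathcal I_k$, and vectors are multiplied coordinatewise. Steps 1--4 are carried out for each fold.

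\begin{enumerate}[label=\textsc{Step} \arabic*,leftmargin=*]
\item Compute the pilots as in Section~\ref{sec:cu}.
\item Build the \emph{coarse} tree of size $M_c=\lceil(N\widehat\lambda)^\xi/\widehat\lambda\rceil$ on $\mathcal I_k$, with smoothing matrices $A_1,\dots,A_{J+1}$. Divide $\mathcal I_k$ into \emph{groups} according to coarse depth modulo $J(J+1)$. Build a \emph{fine} tree of size $M$ on each group. Collect the first and second smoothing matrices of the fine trees in block-diagonal matrices $B_1$ and $B_2$.
\item Compute $\widehat p=\check p+B_1(D-\check p)$ and $\widehat p^{(r)}=\check p+A_r(D-\check p)$ for $r=1,\dots,J$. With $\widetilde p=\Pi(\widehat p^{(1)})$, estimate $F(p)$ by
\begin{equation}\label{eq:weight}
\widehat v=F(\widetilde p)+\sum_{l=1}^{J-1}\frac{F^{(l)}(\widetilde p)}{l!}\prod_{r=2}^{l+1}\big(\widehat p^{(r)}-\widetilde p\big).
\end{equation}
\item Start from $\psi^{(0)}=\check\Delta$. For $j=1,\dots,J$, compute
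\begin{align*}
\widehat\Delta^{(j)}&=\check\Delta+A_{J+1}(\psi^{(j-1)}-\check\Delta),\\
\widehat\mu_0^{(j)}&=\check\mu_0+B_2(Y-\check\mu_0-D\widehat\Delta^{(j)}),\\
\psi^{(j)}&=\widehat\Delta^{(j)}+\widehat v\,(D-\widehat p)\,(Y-\widehat\mu_0^{(j)}-D\widehat\Delta^{(j)}).
\end{align*}
\item Pool the folds and report
\[
\ts=\frac1N\sum_{i=1}^N\psi_i^{(J)},\qquad \widehat V=\frac1N\sum_{i=1}^N\big(\psi_i^{(J)}-\ts\big)^2 .
\]
\end{enumerate}

Setting all smoothing matrices to zero gives back CU-DML. Several ingredients are borrowed. Undersmoothed fits on separate subsamples are due to \citet{Newey2018}, and our variance bounds are in the spirit of \citet{McClean2024}. Formula \eqref{eq:weight} is a Taylor correction with independent factors, as in \citet{Koltchinskii2023}, and is related to the higher-order corrections of \citet{Robins2008}. Step 4 iterates the DR-learner studied by \citet{Kennedy2023}. Other post-hoc corrections of machine learning fits are developed by \citet{vanderLaan2024} and \citet{ChernozhukovShi2026}.

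\subsection{Asymptotic results}
For $s>0$, let $\mathcal H^s(L)$ be the set of functions on $[0,1]^d$ whose derivatives up to order $\ell=\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of order $\ell$ are $(s-\ell)$-H\"older with constant $L$. The constants and exponents below do not depend on $N$.

\begin{assumption}[Boundedness]\label{as:bound}
We have $\lambda\le1/2$, $n\to\infty$, $\eta\le p_S\le1-\eta$, $\E[Y^2]<\infty$ and $\sigma_t^2\le L$ for $t=0,1$. With probability tending to one, $\sup_x|\check\mu_t(x)-\mu_t(x)|\le L$ for both $t$ and all folds.
\end{assumption}

\begin{assumption}[Optional smoothness]\label{as:smooth}
For some $\alpha,\beta,\kappa\in[0,d/2)$, we have $p/\lambda\in\mathcal H^\alpha(L)$, $\mu_0\in\mathcal H^\beta(L)$ and $\Delta\in\mathcal H^\kappa(L)$. An exponent equal to zero means that the corresponding requirement is dropped. Either $\alpha=\kappa=0$, or $\alpha>0$ and $J\ge d/\alpha$.
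\end{assumption}

Let $\delta_p$, $\delta_0$ and $\delta_\Delta$ be the $L_2(P_X)$ norms of $(\check p-p)/\lambda$, $\check\mu_0-\mu_0$ and $\check\Delta-\Delta$, each maximized over the folds. Define
\[
\delta_p(r)=\min\{\delta_p,r^{\alpha/d}\},\qquad \delta_0(r)=\min\{\delta_0,r^{\beta/d}\},\qquad \delta_\Delta(r)=\min\{\delta_\Delta,r^{\kappa/d}\}.
\]
The two resolutions are $r_f=M/N$ and $r_c=n^{\xi-1}$, and $r_f\le r_c$. The usual product of errors is replaced by
\[
\rho_N=\delta_p(r_f)\,\delta_0(r_f)+\delta_p(r_c)\,\delta_\Delta(r_c).
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:id}--\ref{as:smooth} hold, and put $\widetilde\theta=N^{-1}\sum_{i=1}^N\tau(Z_i)$.
\begin{enumerate}[label=(\roman*)]
\item $\ts-\widetilde\theta=O_p(\rho_N+n^{-1/2})$.
\item If $M\to\infty$, $\delta_p(r_c)+\delta_0(r_f)+\delta_\Delta(r_c)=o_p(1)$ and $\rho_N=o_p(n^{-1/2})$, then $\ts-\widetilde\theta=o_p(n^{-1/2})$.
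\item If, in addition, $\liminf\lambda V_N>0$ and the variables $\tau(Z_i)-\theta$ satisfy the Lindeberg condition, then
\[
\sqrt{N/V_N}\,\big(\ts-\theta\big)\overset{d}{\longrightarrow}\mathcal N(0,1),\qquad \widehat V/V_N\overset{p}{\longrightarrow}1 .
\]
\end{enumerate}
\end{theorem}

All proofs are in Appendix~\ref{app}. The case $\alpha=\beta=\kappa=0$ with $M\to\infty$ gives TS-DML the guarantee of \citet[Theorem 1]{Ballinari2024}. Indeed, for $z\in[\eta,1-\eta]$ the map $(g,z)\mapsto gz/(gz+1-z)$ has partial derivatives bounded by $1/\eta$ and $g/\eta^2$. Since $|\widehat\gamma-\gamma|/\lambda=O_p(n^{-1/2})$, it follows that $\delta_p=O_p(\norm{\check p_S-p_S}_{L_2}+n^{-1/2})$. His consistency and product-rate assumptions therefore imply the conditions of (ii). Those of (iii) hold for every fixed law with $V_N>0$. Positive exponents can only decrease $\rho_N$, and if all three are positive the pilots need not be consistent.

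We next show that the smoothness requirements cannot be weakened. Fix any $\alpha,\beta,\kappa>0$, a constant $L>1$, and a sequence $\lambda=\lambda_N\le1/2$ with $n\to\infty$. Let $\mathcal P_N$ consist of all laws of $Z$ with
\begin{gather*}
\E[D]=\lambda,\qquad \eta\le p_S\le1-\eta,\qquad |Y|\le L,\qquad \sigma_0^2,\sigma_1^2\ge1/L,\\
p/\lambda\in\mathcal H^\alpha(L),\qquad \mu_0\in\mathcal H^\beta(L),\qquad \Delta\in\mathcal H^\kappa(L).
\end{gather*}
On this class $V_N\asymp1/\lambda$. We call an estimator $\widehat\theta$ \emph{efficient} if $\sqrt{N/V_N}(\widehat\theta-\theta)\overset{d}{\to}\mathcal N(0,1)$ along every sequence of laws in $\mathcal P_N$. We call it \emph{$\sqrt n$-consistent} if $\widehat\theta-\theta=O_p(n^{-1/2})$ along every such sequence.

\begin{theorem}\label{thm:iff}
\begin{enumerate}[label=(\roman*)]
\item An efficient estimator exists if and only if \eqref{eq:frontier} holds.
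\item If $\alpha+\kappa>d/2$, a $\sqrt n$-consistent estimator exists if and only if $n/N^{2(\alpha+\beta)/d}$ is bounded.
\end{enumerate}
In both cases a suitably tuned TS-DML is such an estimator, for arbitrary pilots with $|\check\mu_t|\le L$. In case (i) it also satisfies $\widehat V/V_N\overset{p}{\to}1$.
\end{theorem}

Necessity follows from a lower bound that also covers undersampling. Suppose all pairs $(X_i,D_i)$ and all treated outcomes are recorded, but each control outcome is kept independently with probability $\nu=\nu_N\in[0,1]$. The expected number of recorded outcomes is $N_S=n+\nu(N-n)$.

\begin{theorem}\label{thm:lower}
In this sampling scheme, let $(s,m)$ be either $((\alpha+\kappa)/d,\ n)$ or $((\alpha+\beta)/d,\ N_S)$.
\begin{enumerate}[label=(\roman*)]
\item If $n/m^{2s}$ does not tend to zero, no estimator is efficient.
\item There is a constant $c>0$ such that, whenever $n\ge\max\{1,m^{2s}\}$,
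\[
\inf_{\widehat\theta}\ \sup_{P\in\mathcal P_N}\Prob\Big[|\widehat\theta-\theta|\ge c\,(nm)^{-s/(1+2s)}\Big]\ge\frac14 .
\]
\end{enumerate}
\end{theorem}

The proof compares two mixtures, following \citet{Robins2009}. It uses covariates supported on the flat parts of the perturbations, following \citet{Kennedy2024}. The covariate distribution is the same under all laws in the proof and has a bounded density, so knowing it would not help.

\section{Illustration}
Take $d=8$, a Lipschitz propensity score and untreated outcome regression ($\alpha=\beta=1$), and $\kappa=4$. The usual nonparametric rates are $n^{-1/10}$ for $p_S$ and, even if $\mu_0$ is known, $n^{-1/4}$ for $\mu_1$. Their product is $n^{-7/20}$. Learners with these rates violate the product-rate condition however many controls there are. Theorems \ref{thm:iff} and \ref{thm:lower} give the following picture.

\begin{center}
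\begin{tabular}{ll}
\toprule
Data & Best possible performance on $\mathcal P_N$\\
\midrule
Undersampled to balance ($\nu=\gamma$), any $N$ & error at least of order $n^{-1/3}$\\
Full sample, $N\le n^2$ & error at least of order $(nN)^{-1/6}$\\
Full sample, $N\asymp n^2$ & $\sqrt n$-consistency, but not efficiency\\
Full sample, $N/n^2\to\infty$ & efficiency, attained by TS-DML\\
\bottomrule
\end{tabular}
\end{center}

The control outcomes contribute a negligible part of $V_N$ as soon as $N/n\to\infty$. The variance bound alone thus suggests that a large multiple of $n$ controls is nearly as good as an unlimited number. In this example the bias calls for more than $n^2$.

\section{Conclusion}
Calibrating CU-DML at two resolutions preserves its efficiency under the product rate and extends it to all H\"older classes $\mathcal P_N$ on which efficiency is possible. The two conditions in \eqref{eq:frontier} separate the roles of the treatment arms. Controls can compensate for a rough untreated outcome regression, and $N\gg n^{d/(2\alpha+2\beta)}$ is exactly what this takes. No number of controls compensates for $\alpha+\kappa\le d/2$.

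The results are asymptotic and we report no simulations. The constants grow quickly with $d$ and $J$, and the tuning uses lower bounds on the smoothness. Data-driven tuning and the exact minimax rate where it is slower than $\sqrt n$ remain open.

\appendix
\section{Appendix: Proofs}\label{app}
\renewcommand{\theequation}{A\arabic{equation}}\setcounter{equation}{0}
\renewcommand{\thelemma}{A\arabic{lemma}}

Until the end of the proof of Theorem~\ref{thm:main}, Assumptions \ref{as:id}--\ref{as:smooth} are in force and one fold $\mathcal I_k$ is fixed. Expectations, variances and independence statements are conditional on the training data, the pilots and the covariates in $\mathcal I_k$. The trees and smoothing matrices are then nonrandom, and the pairs $(D_i,Y_i)$, $i\in\mathcal I_k$, are independent. The symbols $O_p$ and $o_p$ refer to the unconditional law. Constants $C$ depend only on $d,\eta,L,\xi,J$ and the exponents.

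From $p=\gamma p_S/(1-p_S+\gamma p_S)$ and $\lambda\le\gamma\le\min\{2\lambda,1\}$ we get $\eta\lambda\le p\le\min\{2\lambda/\eta,1-\eta\}$. We work on the event that $\lambda/2\le\widehat\lambda\le2\lambda$ and $\sup_x|\check\mu_t-\mu_t|\le L$, whose probability tends to one. Put $\omega=n^{-\xi/2}$. On this event
\[
p(x)\in\mathcal J\subset[\eta\lambda/4,\ \min\{8\lambda/\eta,1-\eta\}],\qquad \lambda M_c\asymp\omega^{-2},\qquad M_c/N\asymp r_c .
\]
Also $\omega^J=o(n^{-1/2})$, because $J\xi>1$. For vectors we use the norms $\norm z_t=(N^{-1}\sum_{i\in\mathcal I_k}|z_i|^t)^{1/t}$. For a random vector $U$, we write $\overline U$ for its mean and $\ev(U)$ for the largest eigenvalue of its covariance matrix.

\begin{lemma}\label{lem:tree}
Let $A$ be the $r$th smoothing matrix, $r\le J+1$, of a tree of size $m$ on a subset of $\mathcal I_k$. Let $h_i=2^{-\mathrm{depth}(i)}$.
\begin{enumerate}[label=(\alph*)]
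\item $|A_{ij}|\le1/m$, and the absolute row and column sums of $A$ are at most $C$. Hence $\sum_jA_{ij}^2\le C/m$ and $\norm{Az}_t\le C\norm z_t$ for $1\le t\le\infty$.
\item For each fixed $s\in[0,d)$, $N^{-1}\sum_ih_i^s\le C_s(m/N)^{s/d}$.
\item If $(f,s)$ is one of $((p-\check p)/\lambda,\alpha)$, $(\mu_0-\check\mu_0,\beta)$ and $(\check\Delta-\Delta,\kappa)$, then $|(f-Af)_i|\le Ch_i^s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The $m$ spanners of a cube are disjoint and their coefficients lie in $[-1,1]$, so $|A_{ij}|\le1/m$. A cube is assigned at most $qm$ units. Thus a row has at most $qm$ nonzero entries and a column at most $2^{rd}qm$.

(b) At most $Cmh^{-d}$ units have $h_i\ge h$. The $j$th largest $h_i$ is therefore at most $(Cm/j)^{1/d}$. Sum the $s$th powers over $j\le N$.

(c) Since $|f|\le C$, the claim is clear if $s=0$ or if the depth of $i$ is less than $r$. Otherwise $\sum_jA_{ij}\phi(X_j)=\phi(X_i)$. Row $i$ thus reproduces the pilot, and also the Taylor polynomial at $X_i$ of the true function, whose degree is below $d/2$. On the $r$th ancestor of $i$ the Taylor remainder is at most $C(2^rh_i)^s$. Now apply (a).
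\end{proof}

Write $A=A_{J+1}$ and $B=B_2$ from now on, and define the nonrandom vectors
\begin{gather*}
u=(I-B_1)(p-\check p)/\lambda,\qquad b=(I-B)(\mu_0-\check\mu_0),\qquad a=(I-A)(\check\Delta-\Delta),\\
\pi_i=\omega^J+|u_i|+\sum_{r=1}^J\big|\{(I-A_r)(p-\check p)\}_i\big|/\lambda .
\end{gather*}
All their entries are bounded by $C$. Lemma~\ref{lem:tree}(a) and Markov's inequality bound their norms in terms of the pilot errors. Parts (b) and (c) bound them in terms of the resolutions, since $2\alpha,2\beta,2\kappa<d$ and there are at most $J(J+1)$ fine trees. Taking the better bound gives
\begin{equation}\label{eq:norms}
\norm u_2=O_p(\delta_p(r_f)),\quad \norm b_2=O_p(\delta_0(r_f)),\quad \norm a_2=O_p(\delta_\Delta(r_c)),\quad \norm\pi_2=O_p(\delta_p(r_c)+\omega^J).
\end{equation}

\begin{lemma}\label{lem:prod}
If $U$ and $U'$ are independent square-integrable vectors, then for every nonrandom vector $c$,
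\[
\Var\Big[\sum_ic_iU_iU_i'\Big]\le\ev(U)\sum_ic_i^2\,\E[U_i'^2]+\ev(U')\sum_ic_i^2\,\overline U_i^2 .
\]
\end{lemma}

\begin{proof}
Given $U'$, the sum has variance at most $\ev(U)\sum_ic_i^2U_i'^2$ and mean $\sum_ic_i\overline U_iU_i'$. Apply the law of total variance.
\end{proof}

\begin{lemma}\label{lem:weight}
The weights \eqref{eq:weight}, with mean $\overline v$, satisfy
\[
\lambda|\overline v_i-F(p_i)|\le C\pi_i,\qquad \lambda^2\E[(\widehat v_i-F(p_i))^2]\le C(\pi_i^2+\omega^2),\qquad \ev(\lambda\widehat v)\le C/\lambda .
\]
In particular, $\E[(\lambda\widehat v_i)^2]\le C$.
\end{lemma}

\begin{proof}
Fix $i$ and let $z_r=\widehat p_i^{(r)}/\lambda$. The variables $z_1,\dots,z_J$ use units assigned to different ancestors, so they are independent. By definition, $|\overline z_r-p_i/\lambda|\le\pi_i$. For each fixed $t\ge2$, Rosenthal's inequality and Lemma~\ref{lem:tree}(a) give
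\begin{equation}\label{eq:ros}
\E|z_r-\overline z_r|^t\le C_t\lambda^{-t}\{(\lambda/M_c)^{t/2}+\lambda M_c^{1-t}\}\le C_t'\,\omega^t .
\end{equation}
On $\mathcal J$ we have $|F^{(l)}|\le C\lambda^{-l-1}$ for $l\le J$.

Taking the expectation of \eqref{eq:weight} given $\widetilde p_i$ replaces each $\widehat p_i^{(r)}$, $r\ge2$, by its mean. Replacing these means by $p_i$ changes the result by at most $C\pi_i/\lambda$. What remains is the Taylor polynomial of $F$ of degree $J-1$ around $\widetilde p_i$, evaluated at $p_i$. It differs from $F(p_i)$ by at most $C\lambda^{-J-1}|\widetilde p_i-p_i|^J$. As $p_i\in\mathcal J$, clipping does not increase the distance to $p_i$. So \eqref{eq:ros} yields $\E|\widetilde p_i-p_i|^J\le C\lambda^J(\omega^J+\pi_i^J)\le C\lambda^J\pi_i$, which proves the first bound.

Next write $\lambda\widehat v_i=H(z)$ with $z=(z_1,\dots,z_J)$. The derivative bounds imply
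\[
|H(z)-H(z')|\le C(1+|z|+|z'|)^J|z-z'| .
\]
For $z'=(p_i/\lambda,\dots,p_i/\lambda)$ we have $H(z')=\lambda F(p_i)$, and \eqref{eq:ros} gives the second bound. For $z'=\overline z$ we get $\Var[\lambda\widehat v_i]\le C\omega^2$. Finally, $\widehat v_i$ and $\widehat v_{i'}$ are independent unless some cube is among the first $J$ ancestors of both units. For each $i$ there are at most $CM_c$ such $i'$. The absolute row sums of the covariance matrix of $\lambda\widehat v$ are therefore at most $CM_c\omega^2\le C/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Decomposition.} Fix $j\in\{1,\dots,J\}$ and put
\[
\varepsilon=Y-\mu_0-D\Delta,\qquad W=D-\widehat p,\qquad e=\widehat\Delta^{(j)}-\Delta,\qquad T=b-B\varepsilon+B(De).
\]
Then $Y-\widehat\mu_0^{(j)}-D\widehat\Delta^{(j)}=(I-B)(\varepsilon+\mu_0-\check\mu_0-De)=\varepsilon-De+T$. Writing $\tau_i=\tau(Z_i)$, we obtain
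\begin{equation}\label{eq:dec}
\psi^{(j)}-\tau=\underbrace{\{\widehat vW-F(p)(D-p)\}\varepsilon}_{\text{(A)}}+\underbrace{(1-\widehat vWD)\,e}_{\text{(B)}}+\underbrace{\widehat vWT}_{\text{(C)}} .
\end{equation}

\emph{Independence.} Index the groups $\mathcal G_g$ by the residue $g$ of the coarse depth modulo $J(J+1)$. The rows of $A_r$ in $\mathcal G_g$ are supported on $\mathcal G_{g-r}$, while $B_1$ and $B_2$ act within groups. Induction on $j$ gives two facts. The restriction of $\psi^{(j)}$ to $\mathcal G_g$ uses only the groups $\mathcal G_{g-l}$ with $0\le l<j(J+1)$. The restriction of $e$ uses only those with $J+1\le l<j(J+1)$. Since $j\le J$, these groups are distinct. In particular, the restrictions of $e$ and $D$ to a group are independent.

Divide each group into three \emph{cells} according to fine depth modulo 3. On the cell of $\mathcal G_g$ with residue $t$, the following four collections use disjoint sets of units and are therefore independent:
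\begin{itemize}
\item $(D,\varepsilon)$, which uses the cell itself;
\item $\widehat p$, which uses the cell of $\mathcal G_g$ with residue $t-1$;
\item $\widehat v$, which uses $\mathcal G_{g-1},\dots,\mathcal G_{g-J}$;
\item $(e,T)$, which uses the cell of $\mathcal G_g$ with residue $t-2$ and the groups $\mathcal G_{g-l}$, $J+1\le l<j(J+1)$.
\end{itemize}

\emph{Bias.} Let $\zeta^{(j)}=\E[\psi^{(j)}]-\Delta$, so that $\zeta^{(0)}=\check\Delta-\Delta$. We have $\overline\tau=\Delta$ and
\[
\overline W=\lambda u,\qquad \E[WD]=p(1-p+\lambda u),\qquad \overline T=b+B(p\overline e),\qquad \overline e=a+A\zeta^{(j-1)} .
\]
The factor multiplying $\varepsilon$ in (A) depends only on treatment indicators, so (A) has mean zero. Define the linear map
\[
Gz=\{1-\overline vp(1-p+\lambda u)\}z+\lambda\overline vu\,B(pz).
\]
Taking expectations in \eqref{eq:dec} gives
\begin{equation}\label{eq:rec}
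\zeta^{(j)}=\lambda\overline vub+Ga+GA\zeta^{(j-1)} .
\end{equation}
By Lemma~\ref{lem:weight}, the $i$th entries of $1-\overline vp(1-p+\lambda u)$ and of $\lambda\overline vu$ are at most $C\pi_i$ in absolute value. H\"older's inequality and Lemma~\ref{lem:tree}(a) then give
\begin{equation}\label{eq:holder}
\norm{Gz}_t\le C\norm\pi_{t_1}\norm z_{t_2}\qquad\text{whenever }1/t=1/t_1+1/t_2\le1 .
\end{equation}
In particular, $G$ is bounded in every norm $\norm\cdot_t$. By induction in \eqref{eq:rec}, the entries of $\zeta^{(j)}$, $\overline e$ and $\overline T$ are bounded by $C$, and $|\zeta_i^{(j)}|\le C\pi_i$ for $j\ge1$. Iterating \eqref{eq:rec} yields
\[
\norm{\zeta^{(J)}}_1\le C\norm u_2\norm b_2+C\norm\pi_2\norm a_2+\norm{(GA)^J\zeta^{(0)}}_1 .
\]
If $\alpha=\kappa=0$, the last term is at most $C\norm\pi_2\norm{\zeta^{(0)}}_2$, and $\norm{\zeta^{(0)}}_2=O_p(\min\{\delta_\Delta,1\})=O_p(\delta_\Delta(r_c))$. If $\alpha>0$, apply \eqref{eq:holder} $J$ times with $t_1=J$, and use Lemma~\ref{lem:tree}(b),(c) with $h_i^{\alpha J}\le h_i^{3d/4}$. Since $\xi<1/3$, this gives
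\[
\norm{(GA)^J\zeta^{(0)}}_1\le C\norm\pi_J^J\norm{\zeta^{(0)}}_\infty\le C(\omega^J+r_c^{3/4})=o(n^{-1/2}).
\]
In both cases, \eqref{eq:norms} implies
\begin{equation}\label{eq:bias}
\norm{\zeta^{(J)}}_1=O_p(\rho_N)+o_p(n^{-1/2}).
\end{equation}

\emph{Variance.} Let $w_i=\pi_i^2+\overline e_i^2+\overline T_i^2+\omega^2+1/M$, which is at most $C$. We show by induction on $j$ that $\ev(\psi^{(j)})\le C/\lambda$ and that, for every nonrandom $c$,
\begin{equation}\label{eq:var}
\Var\Big[\sum_ic_i(\psi_i^{(j)}-\tau_i)\Big]\le\frac C\lambda\sum_ic_i^2w_i .
\end{equation}
The vector $\psi^{(0)}$ is nonrandom. The $\tau_i$ are independent with variances at most $C/\lambda$, so \eqref{eq:var} implies $\ev(\psi^{(j)})\le C/\lambda$. It remains to derive \eqref{eq:var} from $\ev(\psi^{(j-1)})\le C/\lambda$.

Lemma~\ref{lem:tree}(a) gives $\ev(e)\le C/\lambda$ and $\Var[e_i]\le C/(\lambda M_c)\le C\omega^2$. Apply Lemma~\ref{lem:prod} on each group with $U=D$ and $U'=e$. As the number of groups is fixed, $\ev(De)\le C\lambda+C\lambda^{-1}\lambda^2\le C\lambda$. Since $\ev(\varepsilon)\le L$, it follows that
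\[
\ev(T)\le C,\qquad \Var[T_i]\le C/M .
\]
Lemma~\ref{lem:tree}(a) also gives $\ev(\widehat p)+\ev(W)\le C\lambda$, $\E[W_i^2]\le C\lambda$ and $\E[(\widehat p_i-p_i)^2]\le C\lambda/M+\lambda^2u_i^2$.

The number of cells is fixed, so we may restrict all vectors to one cell and treat (A), (B) and (C) separately. Lemma~\ref{lem:prod}, applied to $WD=D(1-\widehat p)$, gives $\ev(WD)\le C\lambda$. Thus both $U=W$ and $U=WD$ satisfy $\ev(U)\le C\lambda$ and $|\overline U_i|\le C\lambda$. Lemmas \ref{lem:prod} and \ref{lem:weight}, with $U'=\lambda\widehat v$, show that
\[
\ev(\widehat vW)+\ev(\widehat vWD)\le C/\lambda .
\]
The coordinates of (A) are uncorrelated, because the $\varepsilon_i$ are independent and centered given all treatment indicators. The $i$th coordinate has variance at most
\[
2L\,\E[(\widehat v_i-F(p_i))^2]\,\E[W_i^2]+2L\,F(p_i)^2\,\E[(\widehat p_i-p_i)^2]\le Cw_i/\lambda .
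\]
For (B), use Lemma~\ref{lem:prod} with $U=1-\widehat vWD$ and $U'=e$. Here $|\overline U_i|\le C\pi_i$, so the contribution is at most $C\lambda^{-1}\sum_ic_i^2(\overline e_i^2+\omega^2+\pi_i^2)$. For (C), take $U=\widehat vW$ and $U'=T$. Again $|\overline U_i|\le C\pi_i$, so the contribution is at most $C\lambda^{-1}\sum_ic_i^2(\overline T_i^2+1/M+\pi_i^2)$. This proves \eqref{eq:var}.

\emph{Conclusion.} Take $j=J$ and $c_i=1/N$ in \eqref{eq:var}. Then
\[
\E\Big[\Big(\frac1N\sum_{i\in\mathcal I_k}(\psi_i^{(J)}-\tau_i)\Big)^2\Big]\le\norm{\zeta^{(J)}}_1^2+\frac{C\norm w_1}{n}.
\]
Markov's inequality, \eqref{eq:bias} and summation over the $K$ folds prove (i). Since $J\ge2$, at the last stage we have $\norm{\overline e}_2\le\norm a_2+C\norm\pi_2$ and $\norm{\overline T}_2\le\norm b_2+C\norm{\overline e}_2$. Under the conditions of (ii), \eqref{eq:norms} therefore gives $\norm w_1=o_p(1)$, and (ii) follows.

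Under the conditions of (iii), $n^{-1/2}=O(\sqrt{V_N/N})$. The normal limit follows from (ii) and the Lindeberg--Feller theorem. Applying \eqref{eq:var} to unit vectors gives
\[
\E\big[\norm{\psi^{(J)}-\tau}_2^2\big]\le C\norm w_1/\lambda+C\norm\pi_2^2=o_p(1/\lambda).
\]
The sample standard deviations of the $\psi_i^{(J)}$ and of the $\tau_i$ thus differ by $o_p(V_N^{1/2})$. Under the Lindeberg condition, the sample variance of the $\tau_i$ is $V_N(1+o_p(1))$ by the weak law for triangular arrays. Hence $\widehat V/V_N\overset{p}{\to}1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Necessity follows from Theorem~\ref{thm:lower}, proved below, with $\nu=1$. For (i), note that $n/n^{2s}\to0$ exactly when $s>1/2$. For (ii), note that $(nN)^{-s/(1+2s)}=n^{-1/2}(n/N^{2s})^{1/(2+4s)}$.

For sufficiency, replace every exponent that is at least $d/2$ by one slightly below $d/2$. All exponents are positive, so this can be done in such a way that each of the sums $\alpha+\beta$ and $\alpha+\kappa$ is either unchanged or still exceeds $d/2$. As $n\le N$, the hypotheses are preserved. Choose $\xi\in(0,1/3)$ with $(1-\xi)(\alpha+\kappa)>d/2$, and choose $J>\max\{1/\xi,d/\alpha\}$. Assumptions \ref{as:bound} and \ref{as:smooth} then hold, with a larger $L$, along every sequence in $\mathcal P_N$. Whatever the pilots, $\delta_p(r_c)+\delta_0(r_f)+\delta_\Delta(r_c)\to0$ and
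\[
\rho_N\le(M/N)^{(\alpha+\beta)/d}+o(n^{-1/2}).
\]
On $\mathcal P_N$ we have $|\tau(Z)-\theta|\le C/\lambda$. Since $p\asymp\lambda$ and $1/L\le\sigma_t^2\le L^2$, we also have $V_N\asymp1/\lambda$. Thus $|\tau(Z)-\theta|/\sqrt{NV_N}\le Cn^{-1/2}$, and the Lindeberg condition holds.

For (ii), take $M=1$ and apply Theorem~\ref{thm:main}(i). For (i), let $M\to\infty$ so slowly that $M\le n^\xi$ and $\sqrt n(M/N)^{(\alpha+\beta)/d}\to0$, and apply Theorem~\ref{thm:main}(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Notation introduced here is local to this proof. Set $\iota=0$ for the first choice of $(s,m)$ and $\iota=1$ for the second. In both cases $m\ge n$.

\emph{Construction.} Let $k\ge m$ be an integer. Partition $[0,1]^d$ into $\lceil(2k)^{1/d}\rceil^d$ equal cubes and arrange $2k$ of them in $k$ pairs. The \emph{core} of a cube is the concentric cube with half its side length. Let $X$ be uniform on the $2k$ cores. Let $\chi=1$ on the first core of each pair and $\chi=-1$ on the second.

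For $\sigma\in\{-1,1\}^k$, let $\varphi_\sigma$ equal $\sigma_j\chi$ on the cores of pair $j$. Extend it to $[0,1]^d$ by rescaled copies of one smooth plateau function, supported in the interiors of the cubes. Then $|\varphi_\sigma|\le1$ and $\varphi_\sigma\in\mathcal H^t(C_tk^{t/d})$ for every $t>0$. For a small constant $c_0\le1/4$, take
\[
u=c_0k^{-\alpha/d},\qquad 0<v\le c_0k^{-(s-\alpha/d)} .
\]
For $z\in\{-1,1\}$, define a law with $Y\in\{-1,1\}$ by
\[
p=\lambda(1+u\varphi_\sigma),\qquad \mu_1=zv(\varphi_\sigma-u),\qquad \mu_0=\iota zv(\varphi_\sigma+\gamma u).
\]
Here $\E[\varphi_\sigma(X)]=0$, so $\E[D]=\lambda$. Also $1-p=(1-\lambda)(1-\gamma u\varphi_\sigma)$, so $p_S=1/2+O(c_0)$. If $\iota=0$, then $\mu_0=0$ and $\Delta\in\mathcal H^\kappa(Cc_0)$. If $\iota=1$, then $\mu_0\in\mathcal H^\beta(Cc_0)$ and $\Delta$ is a small constant. For small $c_0$, all these laws therefore belong to $\mathcal P_N$. Their ATE is
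\begin{equation}\label{eq:sep}
\theta=-z(1+\iota\gamma)uv .
\end{equation}
Let $\mathbb M_z$ be the law of the recorded sample, averaged over a uniform $\sigma$. We claim that the total variation distance satisfies
\begin{equation}\label{eq:tv}
\mathrm{TV}(\mathbb M_1,\mathbb M_{-1})\le5\,uv\sqrt{nm/k}.
\end{equation}

\emph{Proof of \eqref{eq:tv}.} Let $S$ indicate that the outcome is recorded. Replace each unrecorded outcome by an independent fair sign, which loses no information. Condition on which pair each observation falls in. These labels have the same distribution under all the laws, and given the labels each $\mathbb M_z$ is a product over the pairs.

For one pair, define a reference law $Q$ under which $X$, $(D,S)$ and $Y$ are independent. Under $Q$, $X$ is uniform on the two cores, $D$ is Bernoulli$(\lambda)$, $S$ follows the sampling scheme, and $Y$ is a fair sign. Because $\varphi_\sigma^2=1$ on the cores, an observation in pair $j$ has $Q$-density $1+\sigma_j(f+zg)$, where
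\[
f=u\chi\{D-\gamma(1-D)\},\qquad g=v\chi Y\{(1-u^2)D+\iota(1-\gamma^2u^2)(1-D)S\}.
\]
Their second moments satisfy $Qf^2=\gamma u^2\le2nu^2/N$ and $Qg^2\le mv^2/N$. If the pair contains $l$ observations, their mixture density is
\[
\Lambda_z=\tfrac12\prod_{i=1}^l(1+f_i+zg_i)+\tfrac12\prod_{i=1}^l(1-f_i-zg_i).
\]
By the inequality of arithmetic and geometric means, $\Lambda_z\ge\prod_iw_i$ with $w=\{1-(|f|+|g|)^2\}^{1/2}$. Since $|f|+|g|\le1/2$, we have $1/w\le1+(|f|+|g|)^2\le2$.

Let $d\widetilde Q=dQ/w$. The function $w$ depends only on $(D,S)$, so $1$, $f$ and $g$ are orthogonal under $\widetilde Q$. Moreover, $\widetilde Qf^2\le2Qf^2$, $\widetilde Qg^2\le2Qg^2$ and
\[
\widetilde Q(1+f^2+g^2)\le t:=1+4(Qf^2+Qg^2).
\]
Expanding the products gives $\Lambda_1-\Lambda_{-1}=2\sum_{E,E'}\prod_{i\in E}f_i\prod_{i\in E'}g_i$, where $E$ and $E'$ range over disjoint subsets of $\{1,\dots,l\}$ of odd cardinality. The summands are orthogonal under $\widetilde Q^l$. Therefore
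\begin{align*}
\int\big(\Lambda_1^{1/2}-\Lambda_{-1}^{1/2}\big)^2dQ^l&\le\frac14\int(\Lambda_1-\Lambda_{-1})^2d\widetilde Q^l\\
&=\sum_{E,E'}(\widetilde Qf^2)^{|E|}(\widetilde Qg^2)^{|E'|}(\widetilde Q1)^{l-|E|-|E'|}\le4l(l-1)\,Qf^2\,Qg^2\,t^{l-2}.
\end{align*}
The last step singles out one element of $E$ and one of $E'$, and leaves the other $l-2$ indices unrestricted.

The count $l$ is Binomial$(N,1/k)$, and $N(t-1)\le4(2nu^2+mv^2)\le m\le k$. Hence
\[
\E[l(l-1)t^{l-2}]\le(N/k)^2\exp\{N(t-1)/k\}\le3(N/k)^2 .
\]
The squared Hellinger distance is subadditive over products and bounds the squared total variation distance. Summing over the $k$ pairs and averaging over the labels gives $\mathrm{TV}^2\le24(uv)^2nm/k$, which proves \eqref{eq:tv}.

\emph{Part (i).} Pass to a subsequence on which $n/m^{2s}$ is bounded away from zero. Fix $R\ge1$ and let $k=\lceil Rm\rceil$. There is a constant $t_R\in(0,1]$ with $\sqrt n\,c_0^2k^{-s}\ge t_R$ along the subsequence. We can thus choose $v$ with $\sqrt n\,uv=t_R$, and \eqref{eq:tv} gives $\mathrm{TV}\le5t_R/\sqrt R$.

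Suppose $\widehat\theta$ is efficient. The normal limit holds along every sequence of laws, so the distribution functions converge uniformly over $\mathcal P_N$ and over their argument. By \eqref{eq:sep} and $V_N\le C/\lambda$, there are constants $c_1,c_2>0$, not depending on $R$, such that
\[
\mathbb M_1[\widehat\theta\le0]-\mathbb M_{-1}[\widehat\theta\le0]\ge\Phi(c_1t_R)-\Phi(-c_1t_R)-o(1)\ge c_2t_R-o(1),
\]
where $\Phi$ is the standard normal distribution function. For $R>(5/c_2)^2$ this contradicts the bound on the total variation distance.

\emph{Part (ii).} Take $k=\lceil(nm)^{1/(1+2s)}\rceil$, which is at least $m$ because $n\ge m^{2s}$. Take the largest admissible $v$, so that $uv=c_0^2k^{-s}$. Then \eqref{eq:tv} gives $\mathrm{TV}\le5c_0^2<1/2$. For any estimator, one of $\mathbb M_1[\widehat\theta>0]$ and $\mathbb M_{-1}[\widehat\theta\le0]$ is consequently at least $1/4$. By \eqref{eq:sep}, under some law in $\mathcal P_N$ the error is at least $uv\ge c(nm)^{-s/(1+2s)}$ with probability at least $1/4$.
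\end{proof}

\end{document}
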